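# Maximum Likelihood and Penalized Likelihood Estimation on Convex Sets of Densities: The Critical Exponent Two-Thirds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nonparametric maximum likelihood problem may have no solution. The known risk bounds for its solutions, with or without a penalty, rest on hypotheses such as bracketing entropy, which other estimators do not need. We show that for convex models these hypotheses can be dropped above a critical exponent.

Suppose that a convex set of densities is separable for pointwise convergence and closed in $L^1$, and that some estimator has squared Hellinger risk $O(n^{-\alpha})$ on it, where $2/3<\alpha\le1$. Then the maximum likelihood estimate exists almost surely, and its risk is also $O(n^{-\alpha})$. No smoothness and no upper or lower bound on the densities is assumed. A local form of the result holds for nonnegative convex penalties, and in particular for the squared norm of any separable reproducing kernel Hilbert space.

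The exponent is sharp. At $\alpha=2/3$ the likelihood can be unbounded for every sample. For each $\alpha<2/3$ and each large sample size $N$ there is a convex model with minimax risk at most $C_\alpha n^{-\alpha}$ for all $n$, on which every convex penalty leaves a risk of order at least $(\log N)^{-2}$.

## 1. Introduction.

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. A density is a measurable function $v:\Omega\to[0,\infty)$ with integral one. We observe independent samples $x_1,\dots,x_N$ from a density $\varphi$. Given a convex set $D$ of densities and a convex functional $\Phi:D\to[0,\infty)$, we study the problem

$$\text{maximize }\ \prod_{i=1}^N v(x_i)\,\exp(-\Phi(v));\quad\text{subject to } v\in D. \tag{1.1}$$

An *estimate* is a solution $\hat v$ of (1.1) at which the objective is positive. The choice $\Phi=0$ gives maximum likelihood. We measure error by the Hellinger distance $h$, and our benchmark is the minimax risk $R_n$:

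$$h^2(u,v)=\int(\sqrt u-\sqrt v)^2\,d\mu,\qquad R_n(D)=\inf_T\ \sup_{v\in D}E_v\,h^2(T,v).$$

The infimum is over all estimators based on $n$ samples.

The likelihood is sensitive to changes on null sets and $R_n$ is not, so a condition on versions is needed. We call $(D,\Phi)$ *separable* if there is a countable $D_0\subset D$ such that each $v\in D$ is the pointwise limit of a sequence $v_j\in D_0$ with $\Phi(v_j)\to\Phi(v)$. By Scheffé's lemma the sequence also converges in $L^1$. When $\Phi=0$ we simply call $D$ separable. We call $D$ *closed* if every $L^1$ limit of its members agrees almost everywhere with a member.

Good and Gaskins [10] introduced roughness penalties in 1971. De Montricher, Tapia and Thompson [9] in 1975 emphasized that the unpenalized problem has no solution when the model can approximate a point mass. They showed that (1.1) has a unique solution when $\Phi$ is the squared norm of a reproducing kernel Hilbert space, $D$ is closed in that norm, and some member of $D$ is positive at the samples. Two questions remain. Which models need a penalty at all? When is the solution of (1.1) as accurate as any other estimator?

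Le Cam and Birgé (see [2], [3]) constructed estimators, based on tests, whose risk is governed by Hellinger entropy alone. Yang and Barron [17] in 1999 showed that such entropy rates are minimax when Kullback–Leibler divergence is comparable with $h^2$. The theory of the likelihood asks for more. Van de Geer [13] and Birgé and Massart [4] in 1993, and Wong and Shen [16] in 1995, assumed bounds on entropy with bracketing or on entropy for the empirical measure. Penalties are treated under similar hypotheses in [14]. Baraud and Birgé [1] in 2018 showed that on a convex model the maximum likelihood estimator is a $\rho$-estimator, so that Vapnik–Chervonenkis conditions can be used as well.

Recent work treats particular convex models. Compton et al. [8] bound the local Hellinger entropy of finite mixtures with no condition on density ratios. Chen and Wu [7] and Wang and Li [15] obtain sharp rates for Gaussian mixtures. We know of no earlier result that derives either the existence or the risk of the maximum likelihood estimate from the minimax risk of a general convex model.

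We prove that, for $2/3<\alpha<1$, every separable closed convex $D$ and $\Phi=0$,

$$\sup_{\varphi\in D}E\,h^2(\hat v,\varphi)\le C_\alpha\Big(\frac1N+\sup_{n\ge N}\Big(\frac nN\Big)^{\alpha}R_n(D)\Big), \tag{1.2}$$

and that $\hat v$ exists almost surely whenever the right side is finite. The constant depends on $\alpha$ alone. Models whose rate is $n^{-2/3}$ or slower are not covered, and Section 5 shows that no theorem about rates alone could cover them.

Section 2 contains the main tool, which transfers the entropy of a convex set from a seminorm to a random seminorm. In Section 3 we bound the entropy of a convex model by its minimax risk and deduce existence. In Section 4 we prove a local risk bound for problem (1.1), and we apply it to maximum likelihood and to the estimators of [9]. Section 5 gives two counterexamples.

We use the Brunn–Minkowski inequality, Fano's inequality, and the symmetrization and contraction inequalities of [12]. We also use the joint convexity of $h^2$, the bounds $h^2(u,v)\le\|u-v\|_1\le2h(u,v)$, and the inequality

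$$u\le4(\sqrt u-\sqrt v)^2\quad\text{wherever } u\ge4v. \tag{1.3}$$

A set is *$\eta$-separated* if its points are more than $\eta$ apart. A *polytope* is the convex hull of finitely many functions. Expectations involving $\hat v$ are outer expectations. Unless stated otherwise, $C$ depends only on $\alpha$ and may change from line to line.

## 2. Convex Sets and Random Seminorms.

Let $K$ be a compact, convex, symmetric set spanning a finite dimensional real vector space $V$, and let $\|\cdot\|$ be a seminorm on $V$. Fix $0<\gamma<1$ and put $q=8^{1/(1-\gamma)}$. We assume that for some $\delta,m>0$,

$$\begin{gathered}\|u\|\le\delta\ \text{ on } K,\ \text{ and for each } 0<t\le1 \text{ the set } K \text{ is covered}\\ \text{by at most } \exp(mt^{-\gamma}) \text{ sets of diameter at most } t\delta.\end{gathered} \tag{2.1}$$

Write $|A|$ for Lebesgue measure on $V$. We first construct a body of small seminorm whose volume grows slowly when $K$ is added to it. The dimension of $V$ does not enter the conclusion.

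**Lemma 2.1.** *Suppose that (2.1) holds and $K\neq\{0\}$. There is a compact convex $A\subset V$ with $|A|>0$ such that $\|u\|\le q\delta$ on $A$ and*

$$|A+\tau K|\le e^{\tau m}|A|\qquad\text{for all }\tau\ge0. \tag{2.2}$$

*Proof.* For $l\ge0$ let $K_l=\{u\in K:\|u\|\le\delta q^{-l}\}$. These are convex bodies in $V$, and $K_0=K$.

Apply (2.1) with $t=q^{-l-1}$, and select a point of $K_l$ from each covering set that meets $K_l$. If $u\in K_l$ and the selected point $z$ lie in the same set, then $(u-z)/2\in K_{l+1}$. The selected points therefore form a set $S_l$ with

$$K_l\subset S_l+2K_{l+1},\qquad \log\#S_l\le mq^{\gamma(l+1)}. \tag{2.3}$$

Let $d=\dim V$ and choose $L\ge1$ with $d\,2^{-L}\le m/2$. For nonzero $s\in[0,\infty)^{L+1}$ define

$$F(s)=\log\Big|\sum_{l=0}^Ls_lK_l\Big|.$$

The function $F$ is finite and nondecreasing in each coordinate. It is concave by the Brunn–Minkowski inequality. Put

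$$b_l=(4q^\gamma)^{l+1}=(q/2)^{l+1},\qquad A=\sum_{l=0}^Lb_lK_l.$$

On $A$ we have $\|u\|\le\delta\sum_l b_lq^{-l}\le q\delta$.

The point $b$ is interior to the domain of $F$, so there is a vector $a$ with

$$F(s)\le F(b)+a\cdot(s-b)\qquad\text{for all } s. \tag{2.4}$$

Let $e_l$ denote the coordinate vectors. The choice $s=b+e_l$ shows that $a_l\ge0$. The choice $s=b/2$ shows that $a\cdot b\le2d\log2$. Hence $a_L\le2d/b_L\le d\,4^{-L}$.

For $l<L$ take $s=b-b_le_l+2b_le_{l+1}$. By (2.3), $A$ is covered by $\#S_l$ translates of $\sum_js_jK_j$. Thus $F(b)\le mq^{\gamma(l+1)}+F(s)$, and (2.4) gives

$$a_l\le m\,4^{-l-1}+2a_{l+1}.$$

Iterating, we obtain

$$a_0\le m\sum_{l<L}2^l4^{-l-1}+2^La_L\le\frac m2+d\,2^{-L}\le m.$$

Now (2.4) with $s=b+\tau e_0$ gives (2.2). ∎

The next step follows the translation argument in the proof of the dual Sudakov inequality [12, Section 3.3], with the uniform measure on $A$ in place of Gaussian measure. Hardt and Talwar [11] use nearly translation invariant measures built from convex bodies for a different purpose.

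**Proposition 2.2.** *Suppose that (2.1) holds. Let $\|\cdot\|_\omega$ be seminorms on $V$, indexed measurably by a $\sigma$-finite measure space, such that*

$$\int\|u\|_\omega\,d\omega\le\|u\|\qquad\text{for all } u\in V.$$

*There is a measurable $\sigma(\omega)\ge0$ with $\int\sigma\,d\omega\le q\delta$ such that, for every $\omega$:*

(i) *for each $\eta>0$, a subset of $K$ that is $\eta$-separated for $\|\cdot\|_\omega$ has at most $2\exp(4m\sigma(\omega)/\eta)$ points;*

(ii) $\max_{u\in K}\|u\|_\omega\le10\,m\,\sigma(\omega)$.

*Proof.* We may assume that $K\ne\{0\}$. Let $\sigma(\omega)$ be the average of $\|u\|_\omega$ over the body $A$ of Lemma 2.1. Fubini's theorem gives $\int\sigma\le q\delta$. If $\sigma(\omega)=0$, then $\|\cdot\|_\omega$ vanishes on $V$ and both claims hold.

Otherwise let $A'=\{u\in A:\|u\|_\omega\le2\sigma(\omega)\}$, so that $|A'|\ge|A|/2$. Let $u_1,\dots,u_J\in K$ be $\eta$-separated and put $\tau=4\sigma(\omega)/\eta$. The sets $\tau u_j+A'$ are disjoint and lie in $A+\tau K$. By (2.2), $J\le2e^{\tau m}$, which is (i).

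If (ii) failed at $u$, six equally spaced points of the segment from $-u$ to $u$ would be $4m\sigma(\omega)$-separated. This contradicts (i), because $2e<6$. ∎

## 3. The Minimax Risk and the Existence of the Maximum Likelihood Estimate.

From now on $0<\alpha<1$ and

$$\gamma=2(1-\alpha)/\alpha.$$

Thus $\gamma<1$ exactly when $\alpha>2/3$.

To apply Section 2 we must bound entropy by risk. Fano's inequality involves the Kullback–Leibler divergence, which can be far larger than $h^2$. We use convexity to construct side information that reveals little about the unknown density but removes this discrepancy.

**Proposition 3.1.** *Let $D$ be a convex set of densities of Hellinger diameter at most $2\varepsilon$. Suppose that $N\varepsilon^2\ge1$ and*

$$R_n(D)\le\varepsilon^2(N/n)^\alpha\qquad\text{for all } n\ge N.$$

*Then, for $0<t\le1$, the set $D$ is covered by at most $\exp(CN\varepsilon^2t^{-\gamma})$ sets of Hellinger diameter at most $t\varepsilon$.*

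*Proof.* Let $D'\subset D$ be a polytope, and let $H(t)$ be the logarithm of the largest size of a $t\varepsilon$-separated subset of $D'$. Then $H(t)=0$ for $t\ge2$, and $H(t)=O(\log(1/t))$ as $t\to0$. Hence $\Lambda=\sup_{t>0}t^\gamma H(t)$ is finite.

It suffices to prove that $\Lambda\le CN\varepsilon^2$. Indeed, every finite subset of $D$ lies in a polytope, and a maximal $(t\varepsilon/2)$-separated subset of $D$ then gives the required cover.

Assume that $\Lambda>0$. Choose $t<2$ with $H(t)\ge M/2$, where $M=\Lambda t^{-\gamma}$, and put $\eta=t\varepsilon$. We have $H(st)\le Ms^{-\gamma}$ for all $s>0$. With $a=4^{1/\gamma}$, it follows that $D'$ is covered by at most $e^{M/4}$ closed balls of radius $a\eta$. The intersection $B$ of one of these balls with $D'$ contains an $\eta$-separated set $S$ with $\log\#S\ge M/4$. The set $B$ is convex and has diameter at most $2a\eta$. Let $Y$ be a random density, uniform on $S$.

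For $l\ge1$ let $B_l$ be a maximal $2^{-l}\eta$-separated subset of $B$, so that $\log\#B_l\le M2^{l\gamma}$. Put $s_l=\lceil16\cdot2^{l(1+\gamma)}\rceil$. Let $U_l$ be the average of $Y$ and $s_l-1$ independent copies of $Y$, with fresh copies for each $l$. Let $W_l$ be the point of $B_l$ nearest to $U_l$, with a fixed rule for ties. Then $h(U_l,W_l)\le2^{-l}\eta$.

The $s_l$ summands of $U_l$ are independent and enter symmetrically. Their mutual informations with $W_l$ are therefore equal, and they add up to at most the entropy of $W_l$. So $I(Y;W_l)\le2^{-l}M/16$. The $W_l$ are conditionally independent given $Y$, and hence $W=(W_l)_{l\ge1}$ satisfies

$$I(Y;W)\le M/16. \tag{3.1}$$

Consider the density $g=\sum_{l\ge1}2^{-l}W_l$. By convexity, $h(Y,g)\le2a\eta$. Put $T_l=2^{l+2}s_l$. At a point where $Y>T_lg$ we have $U_l\ge Y/s_l>4W_l$. By symmetry of the summands and by (1.3),

$$E\int_{\{Y>T_lg\}}Y\,d\mu\le E\int_{\{U_l>4W_l\}}Y\,d\mu=E\int_{\{U_l>4W_l\}}U_l\,d\mu\le4^{1-l}\eta^2.$$

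In particular, almost surely $Y$ gives no mass to $\{g=0\}$.

The divergence $\mathrm{KL}(Y,g)$ is the integral of $Y\log(Y/g)-Y+g$. Where $Y\le T_1g$, this integrand is at most $(Y-g)^2/g\le4T_1(\sqrt Y-\sqrt g)^2$. Where $T_lg<Y\le T_{l+1}g$, it is at most $Y\log T_{l+1}$. Consequently

$$E\,\mathrm{KL}(Y,g)\le16T_1a^2\eta^2+\eta^2\sum_{l\ge1}4^{1-l}\log T_{l+1}\le C\eta^2. \tag{3.2}$$

Let $X$ consist of $n=\lceil N(16/t^2)^{1/\alpha}\rceil\ge N$ samples from $Y$, conditionally independent of $W$ given $Y$. Since $g$ is a function of $W$, (3.1) and (3.2) give

$$I(Y;X)\le I(Y;W)+I(Y;X\mid W)\le M/16+Cn\eta^2.$$

On the other hand $R_n(D)\le\eta^2/16$, so some estimator has risk at most $\eta^2/8$ on $D$. The point of $S$ nearest to it equals $Y$ with probability at least $1/2$. Fano's inequality gives $I(Y;X)\ge M/8-\log2$. Therefore

$$M/16\le\log2+Cn\eta^2\le\log2+CN\varepsilon^2t^{-\gamma}.$$

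Multiplying by $t^\gamma$, and using $t<2$ and $N\varepsilon^2\ge1$, we obtain $\Lambda\le CN\varepsilon^2$. ∎

The existence theory of [9] assumes that point evaluation is continuous. Above the critical exponent this property holds automatically.

**Theorem 3.2.** *Let $D$ be a separable convex set of densities with $R_n(D)\le A_0n^{-\alpha}$ for all $n$, where $2/3<\alpha<1$. For all $x$ outside a $\mu$-null set, the map $v\mapsto v(x)$ is bounded and uniformly continuous on $D$ for the $L^1$ distance. If $D$ is also closed, the likelihood attains its maximum on $D$ for almost every sample, of any size.*

*Proof.* In this proof constants may also depend on $A_0$. Apply Proposition 3.1 with $N=1$ and $\varepsilon^2=\max(A_0,1)$. It shows that, for $\eta\le1$, the set $D$ is covered by $\exp(C\eta^{-\gamma})$ sets of $L^1$ diameter at most $\eta$.

For $\delta\le1$ and a polytope $D'\subset D$, let

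$$K=\{v-v':v,v'\in D',\ \|v-v'\|_1\le\delta\}.$$

This set satisfies (2.1) for the $L^1$ seminorm, with $m=C\delta^{-\gamma}$. Apply Proposition 2.2(ii) to the seminorms $|u(x)|$, indexed by $x\in\Omega$. We obtain

$$\int\max_{u\in K}|u(x)|\,d\mu(x)\le10mq\delta\le C\delta^{1-\gamma}.$$

Let $D'$ increase to the convex hull of $D_0$. By monotone convergence, the function

$$w_\delta(x)=\sup\{|v(x)-v'(x)|:v,v'\in D_0,\ \|v-v'\|_1\le\delta\}$$

has integral at most $C\delta^{1-\gamma}$. It therefore decreases to zero almost everywhere as $\delta\downarrow0$. By separability, $|v(x)-v'(x)|\le w_\delta(x)$ for all $v,v'\in D$ with $\|v-v'\|_1<\delta$. This proves uniform continuity, and boundedness follows because $D$ is totally bounded.

If $D$ is closed, it is compact for the $L^1$ distance. The likelihood is continuous on $D$ whenever the samples avoid the null set, so it attains its maximum. ∎

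## 4. The Risk of the Maximum Penalized Likelihood Estimator.

The hypothesis of the main theorem involves only a neighborhood of one reference density $p$. The true density need not belong to $D$.

**Theorem 4.1.** *Let $2/3<\alpha<1$. Let $D$ and $\Phi:D\to[0,\infty)$ be convex, with $(D,\Phi)$ separable. Suppose that $p\in D$ and $\varepsilon>0$ satisfy*

$$N\varepsilon^2\ge1,\qquad h(\varphi,p)\le\varepsilon,\qquad\Phi(p)\le N\varepsilon^2. \tag{4.1}$$

*Suppose also that the set $D^*=\{v\in D:h(v,p)\le\varepsilon,\ \Phi(v)\le2N\varepsilon^2\}$ satisfies*

$$R_n(D^*)\le\varepsilon^2(N/n)^\alpha\qquad\text{for all } n\ge N. \tag{4.2}$$

*There is a constant $C_0$, depending only on $\alpha$, with the following property. For each $r\ge C_0\varepsilon$, with probability at least $1-\exp(-Nr^2/1000)$, every estimate satisfies*

$$h^2(\hat v,p)+\Phi(\hat v)/N\le r^2.$$

*In particular, if an estimate exists almost surely, then $E\,h^2(\hat v,\varphi)\le C\varepsilon^2$.*

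We need some notation and a lemma. Put $Q(v)=h^2(v,p)+\Phi(v)/N$. Let $P$ denote the law with density $\varphi$ and $P_N$ the empirical measure. Define

$$\psi_v=\frac{v-p}{v+p}\ \text{ where } p>0,\qquad\psi_v=1\ \text{ where } p=0.$$

The use of such a bounded function in place of the logarithm is familiar from [13] and [1].

Let $\Delta=\int(v-p)^2/(v+p)\,d\mu$, with $0/0=0$. Then $h^2(v,p)\le\Delta\le2h^2(v,p)$, and

$$\int p\,\psi_v\,d\mu=-\Delta/2,\qquad\int p\,\psi_v^2\,d\mu\le\Delta.$$

With $e=\sqrt\varphi-\sqrt p$ we have $\varphi=p+2e\sqrt p+e^2\le2p+2e^2$. Since $|\psi_v|\le1$, (4.1) and the Cauchy–Schwarz inequality give

$$P\psi_v\le-\tfrac12\Delta+2\varepsilon\sqrt\Delta+\varepsilon^2\le-\tfrac38h^2(v,p)+9\varepsilon^2, \tag{4.3}$$

$$P\psi_v^2\le4h^2(v,p)+2\varepsilon^2. \tag{4.4}$$

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, there is a $C_0\ge9$, depending only on $\alpha$, such that for $r\ge C_0\varepsilon$ the variable*

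$$Z=\sup\{|(P_N-P)\psi_v|:v\in D_0,\ Q(v)<2r^2\}$$

*satisfies $EZ\le r^2/50$.*

*Proof.* Let $r\ge\varepsilon$, and let $\mathcal V$ be a finite subset of the index set. With independent random signs $\xi_i$, put

$$\Psi=E\max_{v\in\mathcal V}\Big|\frac1N\sum_i\xi_i\psi_v(x_i)\Big|.$$

By symmetrization and monotone convergence it suffices to show that $\Psi\le r^2/100$.

*Step 1. The seminorms.* Let $G=\{p>0,\ \varphi\le4p\}$. By (1.3), $P(G^c)\le4\varepsilon^2$. For functions on $G$ define

$$\|u\|=\inf_{u=u_1+u_2}\Big\{\Big(\int_Gu_1^2\,dP\Big)^{1/2}+\frac1\varepsilon\int_G|u_2|\,dP\Big\}.$$

For a sample $x=(x_1,\dots,x_N)$ define

$$\|u\|_x=\inf_{u(x_i)=a_i+b_i}\Big\{\Big(\frac1N\sum a_i^2\Big)^{1/2}+\frac1{N\varepsilon}\sum|b_i|\Big\},$$

where only indices with $x_i\in G$ are used. Jensen's inequality gives $E\|u\|_x\le\|u\|$. Also, $|u|\le|u'|$ implies $\|u\|_x\le\|u'\|_x$.

We claim that

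$$\|(v-v')/p\|\le32\,h(v,v')\qquad\text{for } v,v'\in D^*. \tag{4.5}$$

Let $u_1$ be the part of $(v-v')/p$ on the set $\{\max(v,v')\le4p\}$, and let $u_2$ be the rest. On that set $|v-v'|\le4\sqrt p\,|\sqrt v-\sqrt{v'}|$, so $(\int_Gu_1^2\,dP)^{1/2}\le8h(v,v')$. By (1.3), the integral of $\max(v,v')$ over the complementary set is at most $8\varepsilon^2$. The Cauchy–Schwarz inequality then gives

$$\int_G|u_2|\,dP\le4\cdot2\sqrt8\,\varepsilon\,h(v,v')\le24\,\varepsilon\,h(v,v').$$

This proves (4.5).

*Step 2. Entropy on the sample.* Put $\theta=\varepsilon^2/(2r^2)$, and for $v\in\mathcal V$ let $v^*=p+\theta(v-p)$. Convexity and (4.1) show that $v^*\in D^*$. Let $D'$ be the convex hull of $p$ and the $v^*$, and let

$$K=\{(v-v')/p:v,v'\in D'\},$$

regarded as a set of functions on $G$. By Proposition 3.1 and (4.5), $K$ satisfies (2.1) with $\delta=64\varepsilon$ and $m=CN\varepsilon^2$. Proposition 2.2 supplies a random variable $\sigma$ with $E\sigma\le C\varepsilon$.

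On $G$ we have

$$|\psi_v-\psi_{v'}|\le\frac{2|v-v'|}p=\frac2\theta\,\frac{|v^*-v'^*|}p.$$

By Proposition 2.2(i), a subset of $\{\psi_v:v\in\mathcal V\}$ that is $\eta$-separated for $\|\cdot\|_x$ therefore has at most

$$2\exp(CNr^2\sigma/\eta) \tag{4.6}$$

elements.

*Step 3. Chaining.* Fix the sample. For any $J$ functions with $\|u\|_x\le\eta$, the subgaussian maximal inequality for the $a_i$ and the triangle inequality for the $b_i$ give

$$E_\xi\max_u\Big|\frac1N\sum_{x_i\in G}\xi_iu(x_i)\Big|\le\eta\Big(\sqrt{\frac{2\log(2J)}N}+\varepsilon\Big). \tag{4.7}$$

Let $s=\max_{v\in\mathcal V}(P_N\psi_v^2)^{1/2}$, so that $\|\psi_v\|_x\le s$. We may assume that $s>0$. Put $\eta_j=2^{-j}s$. Approximate each $\psi_v$ by $0$ at level $0$, and at level $j\ge1$ by the nearest point of a maximal $\eta_j$-separated subset of $\{\psi_v:v\in\mathcal V\}$.

The increments from level $j-1$ to level $j$ have seminorm at most $3\eta_j$. Their number is at most the square of (4.6) at $\eta=\eta_j$. Summing (4.7) over $j$, and using $N^{-1/2}\le\varepsilon$, we get

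$$E_\xi\max_{v\in\mathcal V}\Big|\frac1N\sum_{x_i\in G}\xi_i\psi_v(x_i)\Big|\le C\sum_{j\ge1}\big(\varepsilon\eta_j+r\sqrt{\sigma\eta_j}\big)\le C\big(\varepsilon s+r\sqrt{\sigma s}\big).$$

By (4.4), symmetrization and contraction, $Es^2\le y^2$, where $y=(10r^2+8\Psi)^{1/2}$. The samples outside $G$ contribute at most $4\varepsilon^2$ to $\Psi$. Since $\varepsilon\le r\le y$, the Cauchy–Schwarz inequality gives

$$\Psi\le4\varepsilon^2+C\big(\varepsilon y+r\sqrt{\varepsilon y}\big)\le C\sqrt{\varepsilon/r}\,(10r^2+8\Psi).$$

As $\Psi$ is finite, this forces $\Psi\le r^2/100$ once $r/\varepsilon$ exceeds a constant depending only on $\alpha$. ∎

*Proof of Theorem 4.1.* We localize along a segment, as in [14]. Let $\hat v$ be an estimate with $Q(\hat v)>r^2$, and put $v_t=p+t(\hat v-p)$. The function

$$J(t)=\sum_i\log v_t(x_i)-\Phi(v_t)$$

is finite and concave on $(0,1]$, and it is maximal at $1$. Hence it is nondecreasing and continuous on $(0,1]$. It follows that $Q(v_t)$ is continuous there. By convexity, $\limsup_{t\downarrow0}Q(v_t)\le Q(p)\le\varepsilon^2$. So some $v=v_t$ has $Q(v)=r^2$.

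We have $v_{t/2}=(v+p)/2$, and $2v/(v+p)=1+\psi_v$ at the samples. The inequality $J(t)\ge J(t/2)$ therefore gives

$$\sum_i\psi_v(x_i)\ge\sum_i\log(1+\psi_v(x_i))\ge\Phi(v)-\Phi\Big(\frac{v+p}2\Big)\ge\frac{\Phi(v)-\Phi(p)}2.$$

Together with (4.1), (4.3) and $r\ge9\varepsilon$, this yields

$$(P_N-P)\psi_v\ge\tfrac38r^2-\tfrac{19}2\varepsilon^2\ge r^2/4.$$

Approximate $v$ by members $v_j$ of $D_0$ as in the definition of separability. Then $Q(v_j)\to r^2$, and $\psi_{v_j}\to\psi_v$ pointwise and boundedly. Hence $Z\ge r^2/4$.

Bousquet's inequality [6] applies to a countable class of centered functions bounded by $b$ and with variances at most $w$. It states that, with probability at least $1-e^{-z}$,

$$Z\le EZ+\sqrt{2z(w+2b\,EZ)/N}+bz/(3N).$$

Here $b=2$, $w=10r^2$ and $EZ\le r^2/50$. For $z=Nr^2/1000$ the right side is less than $r^2/4$. This proves the probability bound.

Integrating it gives $E\,Q(\hat v)\le C_0^2\varepsilon^2+1000/N$. The last assertion follows from (4.1) and the triangle inequality. ∎

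**Corollary 4.3.** *Let $D$ be a separable closed convex set of densities, and let $\Phi=0$.*

(i) *If $2/3<\alpha<1$ and the right side of (1.2) is finite, then an estimate exists almost surely for every $\varphi\in D$, and (1.2) holds.*

(ii) *If $R_n(D)$ is of exact order $n^{-a}\ell(n)$, where $a>2/3$ and $\ell$ is slowly varying, then the maximum risk of the maximum likelihood estimator is of exact order $R_N(D)$.*

*Proof.* In (i) the maximum is attained by Theorem 3.2. It is almost surely positive because $\varphi\in D$. Apply Theorem 4.1 with $p=\varphi$ and with $\varepsilon^2$ equal to the expression in parentheses in (1.2).

For (ii) choose $2/3<\alpha<\min(a,1)$. Slow variation gives $\sup_{n\ge N}(n/N)^\alpha R_n(D)=O(R_N(D))$. The set $D$ contains a nondegenerate segment. For large $N$ this segment contains two densities at Hellinger distance $1/(2\sqrt N)$, and the two-point lower bound gives $1/N=O(R_N(D))$. ∎

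**Remark.** Let $k_\theta$ be densities indexed by a compact metric space, with $k_\theta(x)$ continuous in $\theta$ for each $x$. The set of all their mixtures is convex. It is separable and closed, by weak compactness of the mixing measures and Scheffé's lemma. Hence the nonparametric maximum likelihood estimator is minimax up to a constant, logarithmic factors included, in every such mixture model whose rate has the form in (ii). The Gaussian location mixtures of [7] and [15] with compactly supported mixing measure are one instance.

We now return to the estimators of de Montricher, Tapia and Thompson.

**Corollary 4.4.** *Let $H$ be a separable reproducing kernel Hilbert space, and let $D\subset H$ be a convex set of densities that is closed in the norm of $H$. Put $D_L=\{v\in D:\|v\|_H\le L\}$ for $L>0$. Suppose that*

$$R_n(D_{2L})\le A_0n^{-a}\qquad\text{for all } n,$$

*where $A_0\ge1$ and $2/3<a\le1$. Then problem (1.1) with $\Phi(v)=A_0N^{1-a}\|v\|_H^2/L^2$ has almost surely a unique solution for each $\varphi\in D_L$, and*

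$$\sup_{\varphi\in D_L}E\,h^2(\hat v,\varphi)\le C_aA_0N^{-a}.$$

*The constant depends only on $a$, and not on the kernel.*

*Proof.* The density $\varphi$ is almost surely positive at the samples, so existence and uniqueness follow from the result of [9] quoted in Section 1. Norm convergence implies pointwise convergence, so $(D,\Phi)$ is separable. Take $p=\varphi$, $\varepsilon^2=A_0N^{-a}$ and $\alpha=\min(a,3/4)$. Then (4.1) holds, and (4.2) holds because $D^*\subset D_{2L}$. Theorem 4.1 applies. ∎

## 5. Sharpness of the Exponent.

We use the following theorem of Le Cam and Birgé [2], [3]. If $D$ is covered by $e^H$ sets of Hellinger diameter at most $\eta$, then

$$R_n(D)\le C\big(\eta^2+(1+H)/n\big) \tag{5.1}$$

with an absolute constant $C$. Our first example shows that Theorem 3.2 fails at the critical exponent itself.

**Proposition 5.1.** *There is a separable convex set $D$ of continuous densities on $[0,1]$ with $R_n(D)=O(n^{-2/3})$ on which the likelihood is unbounded for every sample.*

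*Proof.* Let $D$ be the convex hull of the densities

$$k_{\rho,t}(x)=1-\tfrac12\log\big|1-\rho e^{2\pi i(x-t)}\big|=1+\tfrac12\sum_{j\ge1}\frac{\rho^j}j\cos2\pi j(x-t),$$

where $0\le\rho<1$ and $0\le t\le1$. They all exceed $1/2$, and $D$ is separable in the uniform norm. The likelihood of $k_{\rho,x_1}$ tends to infinity as $\rho\uparrow1$.

The conjugate function of $k_{\rho,t}-1$ has derivative $\frac\pi2(P_\rho(x-t)-1)$, where $P_\rho$ is the Poisson kernel of integral one. So for every $v\in D$ the conjugate of $v-1$ has mean zero and variation at most $\pi$. Such functions are covered by $e^{C/\eta}$ sets of $L^2$ diameter $\eta$ [5]. Conjugation is an isometry on the functions of mean zero in $L^2$, and $h(u,v)\le\|u-v\|_2$ on $D$. Now apply (5.1) with $\eta=n^{-1/3}$. ∎

Below the critical exponent the bound (1.2) fails even when the estimate exists, and no convex penalty on the model restores it. The model in the next theorem depends on $N$. The penalty may take the value $+\infty$, so restriction to a convex subset of the model is included.

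**Theorem 5.2.** *Let $0<\alpha<2/3$. There are $c,C>0$ such that, for every sufficiently large $N$, some polytope $D$ of densities on a finite set has the following properties.*

(i) *$R_n(D)\le Cn^{-\alpha}$ for all $n\ge1$.*

(ii) *If $\Phi:D\to(-\infty,\infty]$ is convex and not identically infinite, and $\hat v$ solves (1.1) for every sample of size $N$, then*

$$\sup_{\varphi\in D}E\,h^2(\hat v,\varphi)\ge c\,(\log N)^{-2}.$$

*Proof.* Here $\gamma>1$. Choose $0<\rho<1/4$ so small that the binary entropy $\beta$ of $2\rho$, in bits, satisfies

$$\beta<1/4,\qquad(1-2\beta)(1+\gamma)\ge2.$$

Put $k=\lceil\beta^{-1}\log_2N\rceil$, $\Theta=\{-1,1\}^k$ and $M=2^k$, so that $N\le M^\beta$. A Hamming ball of radius $2\rho k$ in $\Theta$ has at most $M^\beta$ points. Let $B(y)$ be the ball of radius $\rho k$ about $y$, and let $\kappa=N\,\#B(y)/M$. Then

$$\kappa\le M^{2\beta-1},\qquad M\kappa\le\kappa^{(1-\gamma)/2}. \tag{5.2}$$

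Give $\Omega=\{1,\dots,k\}\times\{-1,1\}\times\Theta$ the uniform probability $\mu$. For a probability $w$ on $\Theta$ with mean vector $m(w)$, define

$$v_w(j,z,y)=1-\kappa+\frac{z\,m_j(w)}k+s_w(y),\qquad s_w(y)=N\,w(B(y)).$$

We have $\int s_w\,d\mu=\kappa$, and $1-\kappa-1/k\ge1/2$ for large $N$. So the $v_w$ form a polytope $D$ of densities. Write $v_\theta$ when $w$ is the point mass at $\theta$.

*Proof of (i).* Fix $0<\eta\le1$. Divide $[-1,1]^k$ into at most $\lceil2/(k\eta)\rceil^k\le e^{2/\eta}$ cubes of side at most $k\eta$. Changing $m$ within a cube, with $s$ fixed, moves the density by at most $\eta$ in $L^2$, and hence in Hellinger distance.

If $\eta^2\ge\kappa$, any change of $s$ with $m$ fixed moves the density by at most $\sqrt2\,\eta$ in Hellinger distance, because $\|s-s'\|_1\le2\kappa$.

If $\eta^2<\kappa$, classify $s$ by the $M$ nonnegative integers $\lfloor\kappa s(y)/\eta^2\rfloor$. Two functions in one class satisfy

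$$\|s-s'\|_2^2\le(\eta^2/\kappa)\,\|s-s'\|_1\le2\eta^2.$$

The integers add up to at most $J=\lfloor M\kappa^2/\eta^2\rfloor$. By (5.2), the number of classes is at most

$$\binom{M+J}J=\sum_i\binom Mi\binom Ji\le e^{2\sqrt{MJ}}\le e^{2M\kappa/\eta}\le\exp(2\eta^{-\gamma}).$$

In both cases $D$ is covered by $\exp(4\eta^{-\gamma})$ sets of Hellinger diameter at most $3\eta$. Now (5.1) with $\eta=n^{-\alpha/2}$ gives (i).

*Proof of (ii).* Let $d$ denote Hamming distance. Integrating against the function $z\theta_j$ gives

$$2h(v_w,v_\theta)\ge\|v_w-v_\theta\|_1\ge\frac2{k^2}\sum_{\theta'}w(\theta')\,d(\theta',\theta)\ge\frac{2\rho}k\big(1-w(B(\theta))\big).$$

Thus $h(v_w,v_\theta)\le\rho/(10k)$ implies $w(B(\theta))\ge9/10$.

Write the samples as $x_i=(j_i,z_i,y_i)$. Under $v_\theta$ the $y_i$ have density at most $N+1$. So the probability that some two of $\theta,y_1,\dots,y_N$ are within distance $2\rho k$ is at most $2N^3M^{\beta-1}\le2M^{4\beta-1}$. This is less than $1/2$ for large $N$.

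Suppose that the risk at every $v_\theta$ is less than $\frac12(\rho/(10k))^2$. By Markov's inequality, for each $\theta$ we can then select a sample with two properties. First, the balls $B(\theta),B(y_1),\dots,B(y_N)$ are disjoint. Second, the estimate $u_\theta=v_{w_\theta}$ for this sample satisfies $w_\theta(B(\theta))\ge9/10$.

Choose $\theta$ to maximize $\Phi(u_\theta)$, and let $x_1,\dots,x_N$ be its selected sample. Disjointness gives $\sum_iw_\theta(B(y_i))\le1/10$, so

$$\sum_i\log u_\theta(x_i)\le\sum_i\big(u_\theta(x_i)-1\big)\le N\Big(\frac1k+\frac1{10}\Big).$$

Now consider $\bar u=N^{-1}\sum_iu_{y_i}\in D$. Convexity and the choice of $\theta$ give $\Phi(\bar u)\le\Phi(u_\theta)<\infty$. For each $i$,

$$\bar u(x_i)\ge\tfrac12+w_{y_i}(B(y_i))\ge\tfrac75.$$

For large $N$ we have $\log(7/5)>1/k+1/10$. So $\bar u$ has a larger penalized likelihood than $u_\theta$ on this sample, which is a contradiction. Since $k$ is of order $\log N$, (ii) follows. ∎

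## REFERENCES

[1] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 3767–3804.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

[3] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

[4] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 113–150.

[5] Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2, 295–317.

[6] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

[7] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

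[8] Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[9] de Montricher, G. F., Tapia, R. A. and Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* 3, 1329–1348.

[10] Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* 58, 255–277.

[11] Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *Proc. 42nd ACM Symposium on Theory of Computing*, 705–714.

[12] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[13] van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21, 14–44.

[14] van de Geer, S. (2002). M-estimation using penalties or sieves. *J. Statist. Plann. Inference* 108, 55–69.

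[15] Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

[16] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

[17] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
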